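# THE COST OF SWITCHING DIRECTIONS IN AN INTERIOR-POINT PENALTY METHOD WITH NEARLY DEPENDENT LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The piecewise linear penalty method of Chen and Goldfarb obtains fast local convergence by switching from an $\ell_2$-penalty direction to a stabilized Newton direction. The switch is governed by an exponent $\vartheta\in(0,1)$. We determine its cost for a fixed barrier problem with linear constraints and a locally strongly convex barrier function, when the method starts near the solution with a sufficiently large penalty parameter that grows by bounded factors. The penalty direction alone reaches residual $\epsilon$ in $\mathcal O(\log(1/\epsilon))$ iterations, whatever the smallest singular value $s$ of the constraint matrix. With the switch, and a sufficiently large cap on multiplier steps, the method can need $\Omega(\epsilon^{-(1-\vartheta)/(1+\vartheta)})$ iterations, or $\Omega(s^{-(1-\vartheta)})$ in terms of $s$. This occurs on linear programs in two variables and, for suitable nonlinear objectives, from most starting points near the solution. If the descent and Armijo parameters satisfy $2\zeta(1-\sigma)>1$, both exponents are sharp, and one further switching test restores the logarithmic bound. That test is inactive near a nondegenerate solution.

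**Key words.** interior-point method, penalty method, stabilized Newton method, ill-conditioning, local convergence, lower bound

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C60

## 1. Introduction.

Our subject is the linearly constrained program

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=Ax-b=0,\quad x\ge0,\tag{1.1}$$

where $f:\Re^n\to\Re$ is twice continuously differentiable and $A\in\Re^{m\times n}$ has full row rank. The smallest singular value $s$ of $A$ may be arbitrarily small.

In [2] Chen and Goldfarb add a second search direction to their $\ell_2$-penalty method [1], together with a test that selects one of the two. Under nondegeneracy assumptions they prove local quadratic convergence for each small barrier parameter [2, Theorem 5.5]. The constants involve the inverse of the Newton matrix, so the theorem gives no information as $s\to0$. Yet this is the regime in which the new direction is reported to be more stable than Newton's [2, Section 2.1]. Here we ask what rate can be guaranteed uniformly in $s$. We show that not even a linear rate can be, although the penalty direction alone has one.

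### 1.1. The method.

We recall what is needed of Algorithm 2.1 in [2], which we call Algorithm CG. All references are to the preprint of July 17, 2007; we have not compared it with the journal version. Fix $\mu>0$, let $e$ be the vector of ones, and write $z=(x,\lambda,y)$, $X=\mathrm{diag}(x)$, $\Lambda=\mathrm{diag}(\lambda)$ and

$$\varphi(x)=f(x)-\mu\sum_i\ln x_i,\qquad \Phi_\gamma(x)=\varphi(x)+\gamma\|c(x)\|,$$

$$\mathcal R(z)=\big(\nabla f(x)-\lambda+A^\top y,\ X\lambda-\mu e,\ c(x)\big).$$

Norms are Euclidean. At an iterate $z$ with penalty parameter $\gamma$, put

$$\theta=\|c(x)\|,\quad \delta=\theta/\gamma,\quad W=\nabla^2f(x)+X^{-1}\Lambda,\quad Q(\Delta)=\Delta^\top W\Delta+\|A\Delta\|^2/\delta.$$

The last term is omitted if $\theta=0$. The algorithm does not modify $W$ if $W\succeq\nu I$, where $\nu>0$ is a parameter. This will hold in all runs that we analyze. For a *center* $w\in\Re^m$, define $(\Delta,\lambda^+,y^+)$ by

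$$W\Delta+A^\top y^+=-\nabla\varphi(x),\qquad c(x)+A\Delta=\delta(y^+-w),\qquad \lambda^+=X^{-1}(\mu e-\Lambda\Delta).\tag{1.2}$$

The *penalty step* $(\bar\Delta,\bar y)$ has $w=0$, and the *stabilized step* $(\tilde\Delta,\tilde y)$ has $w=y$. These are systems (1.6) and (2.1) of [2]. The stabilized step is selected if and only if

$$\text{(i) }\|\tilde\Delta-\bar\Delta\|\le\|\tilde\Delta\|^\vartheta,\qquad \text{(ii) }\|\tilde y-y\|\le\delta^{\max},\qquad \text{(iii) }\Phi_\gamma'(x;\tilde\Delta)\le-\zeta Q(\tilde\Delta).\tag{1.3}$$

Here $\vartheta\in(0,1)$, $\delta^{\max}>0$, $\eta>1$ and $\zeta\in(0,1-1/\eta)$.

A trial point is accepted if it passes either the piecewise linear penalty test or an Armijo test. We use only the following consequence. The selected step is *taken in full*, that is, the next iterate is $(x+\Delta,\lambda^+,y^+)$, whenever

$$\begin{gathered}\Phi_\gamma(x+\Delta)\le\Phi_\gamma(x)+\sigma\Phi_\gamma'(x;\Delta),\qquad x+\Delta\ge(1-\tau)x,\\ \|\Delta\|\le\delta^{\min},\qquad \mu/\varrho\le(x_i+\Delta_i)\lambda_i^+\le\varrho\mu\quad\forall i,\end{gathered}\tag{1.4}$$

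where $\sigma\in(0,\frac12)$, $\tau\in(0,1)$, $\delta^{\min}>0$ and $\varrho>1$.

The penalty parameter changes only if $\eta\|\bar y\|>\gamma$, and is then multiplied by at least $\chi>1$. We assume throughout that the factor is at most a fixed $\bar\chi\ge\chi$.

The algorithm stops when $\|\mathcal R(z^k)\|\le\epsilon$. If the full stabilized step leads to an interior point passing this test, it moves there and stops. We denote the index of the last iterate by $N(\epsilon)$.

### 1.2. Results and related work.

We consider starting points near the solution of a barrier problem that satisfies Assumption A of Section 2. If $2\nu\le\mu$ and $\bar\chi\gamma_0\le\delta^{\max}$, there are linear programs in two variables on which $N(\epsilon)$ is at least a constant times

$$\epsilon^{-(1-\vartheta)/(1+\vartheta)}$$

(Theorem 3.2 and Corollary 4.3). If $\bar\chi^3\gamma_0\le\delta^{\max}$, a smooth change of the objective produces this behavior from any prescribed fraction $q<1$ of a ball around the solution (Theorem 3.3). When $2\zeta(1-\sigma)>1$, we prove an upper bound of the same order in all dimensions (Theorem 4.2). Under the same condition, one more test reduces the bound to $\mathcal O(\log(1/\epsilon))$ (Theorem 5.1).

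The delay arises because $\delta$ measures infeasibility only. At a nearly feasible point, a penalty step can turn the linearization error into a multiplier estimate of size $T\gg1$. A second penalty step would discard this estimate. The stabilized step keeps it and corrects it by less than $\gamma$ per iteration. Conditions (ii) and (iii) do not detect this, and condition (i) allows $T$ to be of order $s^{\vartheta-1}$.

The stabilized step belongs to the family studied by Wright [10], Hager [6], and Gill, Kungurtsev and Robinson [4]. They prove fast convergence without linear independence, in neighborhoods that depend on the problem. Slow convergence of Newton-type methods is known to result from attraction to critical multipliers [7]. That cannot happen here, since the Hessian is positive definite. The example of Wächter and Biegler [9] concerns global failure. Haeser, Hinder and Ye [5] relate the growth of multipliers in interior-point methods to overly rapid reduction of infeasibility.

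Closest to our analysis are two known facts. First, a multiplier step is a proximal step on the dual problem [8], and inequalities (4.3) and (4.5) below are perturbed forms of the monotonicity of such steps. Second, Newton's method regularized by the gradient norm moves a bounded distance per step, and Doikov's iteration bound for it [3] is proportional to the diameter of the initial level set. In our examples the initial multiplier is accurate and the algorithm itself creates the large dual distance. Our upper bound does not depend on the initial multiplier at all. We know of no earlier iteration bounds for the switch (1.3).

### 1.3. Structure of the paper.

Section 2 collects estimates that are uniform in $s$. The lower bounds are proved in Section 3 and the upper bound in Section 4. Section 5 treats the additional test, and Section 6 states what remains open.

## 2. Local estimates.

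Fix $L\ge1$.

**Assumption A.**

**A1.** *$A$ has full row rank and $\|A\|\le L$.*

**A2.** *There is a $z^*$ with $\mathcal R(z^*)=0$, $1/L\le x_i^*\le L$ for all $i$, and $\eta\|y^*\|\le\gamma_0$.*

**A3.** *$\nabla^2f$ is $L$-Lipschitz on $\|x-x^*\|\le1/(2L)$, $\|\nabla^2f(x^*)\|\le L$, and $\nabla^2\varphi(x^*)\succeq2\nu I$.*

A *constant* is a positive number depending only on $L$, $\mu$, $\gamma_0$ and the parameters of the algorithm. In particular, it does not depend on $n$, $m$, $s$ or $y^0$. The letter $C$ denotes constants that may change from line to line. Put

$$u=x-x^*,\qquad d=\lambda-\mu X^{-1}e,\qquad g=\nabla\varphi(x)+A^\top y,\qquad E=\Phi_\gamma(x)-\varphi(x^*).$$

On a ball of constant radius about $x^*$, the Hessian $\nabla^2\varphi$ is $C$-Lipschitz and lies between $\nu I$ and $CI$. Since $\nabla\varphi(x^*)=-A^\top y^*$ and $Au=c(x)$,

$$E=\big[\varphi(x)-\varphi(x^*)-\nabla\varphi(x^*)^\top u\big]+\big[\gamma\theta-c(x)^\top y^*\big].$$

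Also $\mathcal R(z)=(g-d,Xd,c(x))$. Hence, on this ball and for all $\gamma\ge\gamma_0$,

$$E/C\le\|u\|^2+\gamma\theta\le CE,\qquad \theta\le\|\mathcal R(z)\|\le\theta+C(\|g\|+\|d\|).\tag{2.1}$$

An iterate is *local* if $\|u\|^2+\|d\|^2+\gamma\theta\le\bar r^2$. Here $\bar r$ is a small constant that we decrease finitely many times. Since $W=\nabla^2\varphi(x)+X^{-1}\mathrm{diag}(d)$, a local iterate has $\nu I\preceq W\preceq CI$.

Fix $\hat\zeta\in[\zeta,1)$ with $2\hat\zeta(1-\sigma)>1$, taking $\hat\zeta=\zeta$ if possible. A step is *strong* if $\Phi_\gamma'(x;\Delta)\le-\hat\zeta Q(\Delta)$.

**Lemma 2.1.** *Suppose Assumption A holds and the current iterate is local.*

*(a) The step with center $w$ satisfies $\Phi_\gamma'(x;\Delta)=-Q(\Delta)-w^\top A\Delta$. In particular, $\bar\Delta$ is strong.*

*(b) $E\le CQ(\bar\Delta)$ and $E\le C(\|\bar\Delta\|^2+\gamma\theta)$.*

*(c) If the selected step $\Delta$ is strong, then it is taken in full, $Q(\Delta)\le CE$, $\Phi_\gamma(x+\Delta)\le\Phi_\gamma(x)-\sigma\zeta Q(\Delta)$, and*

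$$\|g^+\|+\|d^+\|\le C(\|d\|+\|\Delta\|)\|\Delta\|\le\min\{1,\nu/2\}\|\Delta\|.\tag{2.2}$$

*Proof.* (a) If $\theta>0$, then $\Phi_\gamma'(x;\Delta)=\nabla\varphi^\top\Delta+c^\top A\Delta/\delta$. Substitute $\nabla\varphi=-W\Delta-A^\top y^+$ and $y^+=w+(c+A\Delta)/\delta$. If $\theta=0$, then $A\Delta=0$ and the derivative equals $-\Delta^\top W\Delta$.

(b) We have $\|\nabla\varphi(x)+A^\top y^*\|\le C\|u\|$ and $\|A\Delta\|^2\le\delta Q(\Delta)$. Thus either step satisfies

$$-\Phi_\gamma'(x;\Delta)\le C\|u\|\|\Delta\|+2\gamma\|A\Delta\|\le C\|u\|\|\Delta\|+2\sqrt{\gamma\theta\,Q(\Delta)}.\tag{2.3}$$

Let $\bar W$ be the matrix of $Q$. If $\theta>0$, then $\nabla\Phi_\gamma(x)=-\bar W\bar\Delta$, and convexity gives $E\le-u^\top\bar W\bar\Delta$. If $\theta=0$, the same inequality follows from $E\le\nabla\varphi^\top u$ and $Au=0$. Since $Q(u)=u^\top Wu+\gamma\theta\le CE$, the Cauchy–Schwarz inequality gives $E\le CQ(\bar\Delta)$. By (a) and (2.3), $Q(\bar\Delta)\le C(\sqrt E\|\bar\Delta\|+\gamma\theta)$, and the second inequality follows.

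(c) By (2.3) and (2.1), a strong step has $Q(\Delta)\le CE$. Hence $\|\Delta\|\le C\bar r$. If $\theta>0$, then

$$\gamma\|c+A\Delta\|\le\frac{\gamma\theta}2+\frac{\|c+A\Delta\|^2}{2\delta}=\gamma\theta+\frac{c^\top A\Delta}{\delta}+\frac{\|A\Delta\|^2}{2\delta}.$$

If $\theta=0$, the left side vanishes. In both cases Taylor's theorem gives

$$\Phi_\gamma(x+\Delta)-\Phi_\gamma(x)\le\Phi_\gamma'(x;\Delta)+(\tfrac12+C\bar r)Q(\Delta).$$

Since $\hat\zeta(1-\sigma)>\frac12$, the Armijo condition holds for small $\bar r$. At the full trial point,

$$g^+=\nabla\varphi(x+\Delta)-\nabla\varphi(x)-W\Delta,\qquad d_i^+=-\frac{d_i\Delta_i}{x_i}-\frac{\mu\Delta_i^2}{x_i^2(x_i+\Delta_i)}.$$

For small $\bar r$ this proves (2.2), and the remaining conditions in (1.4) hold as well. □

Let $\Delta_k$ be the step selected at iteration $k$, let $Q_k=Q(\Delta_k)$, and let $E_k=\Phi_{\gamma_k}(x^k)-\varphi(x^*)$. The next lemma controls the penalty updates. Of (1.3), it uses only that a selected stabilized step satisfies (ii).

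**Lemma 2.2.** *There are constants $r_0$ and $\Gamma\ge2\bar\chi\delta^{\max}$ with the following property. Suppose Assumption A holds, $\|(x^0,\lambda^0)-(x^*,\lambda^*)\|\le r_0$, and $\Delta_0,\dots,\Delta_{K-1}$ are strong. Then these steps are taken in full, $z^0,\dots,z^K$ are local, and $E_k\le CE_j$ for $j\le k\le K$. Call iteration $k$ exceptional if $\gamma_k<\Gamma$ and $\gamma_{k+1}>\gamma_k$. There are at most $C$ exceptional iterations, and every other $k<K$ satisfies*

$$E_{k+1}\le E_k-\tfrac12\sigma\zeta Q_k.\tag{2.4}$$

*Proof.* Consider a strong step from a local iterate. If $\gamma$ is unchanged or $\theta=0$, then (2.4) follows from Lemma 2.1(c). Suppose that $\theta>0$ and that $\gamma\ge\Gamma$ is increased. It suffices to show that $\bar\chi\gamma\theta^+\le\frac12\sigma\zeta Q(\Delta)$.

*Case 1. The stabilized step is selected.* By (ii), $\gamma\theta^+\le\delta^{\max}\theta$. Hence $\theta^+\le\theta/2$, $\|A\Delta\|\ge\theta/2$ and $Q(\Delta)\ge\gamma\theta/4$. Thus $\gamma\theta^+\le4\delta^{\max}Q(\Delta)/\Gamma$, which suffices for large $\Gamma$.

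*Case 2. The penalty step is selected.* Let $p=Wu-\nabla\varphi(x)+\nabla\varphi(x^*)$, so that $\|p\|\le C\bar r\|u\|$. By (1.2),

$$Wu^++A^\top(\bar y-y^*)=p,\qquad Au^+=\delta\bar y.$$

Multiplying the first equation by $u^+$ gives

$$\theta^+(\|\bar y\|-\|y^*\|)\le\delta\,\bar y^\top(\bar y-y^*)\le\|p\|^2/(4\nu).$$

Take $\Gamma\ge2\gamma_0$. Since $\gamma$ is increased, $\|\bar y\|-\|y^*\|\ge\gamma/(2\eta)$. By Lemma 2.1(b), $\gamma\theta^+\le C\bar r^2Q(\bar\Delta)$, which suffices for small $\bar r$.

At most $\lceil\log_\chi(\Gamma/\gamma_0)\rceil$ iterations are exceptional, and by (2.1) each multiplies $E$ by at most $C$. So if $z^0,\dots,z^k$ are local and $k<K$, then $E_{k+1}\le CE_j$ for all $j\le k$. In particular, $E_{k+1}\le Cr_0$. Also $\|d^{k+1}\|^2\le\|\Delta_k\|^2\le Cr_0$. For small $r_0$, induction completes the proof. □

## 3. Lower bounds.

In this section we assume $2\nu\le\mu$. Let $a=(\frac35,\frac45)^\top$, $a^\perp=(\frac45,-\frac35)^\top$ and $s\in(0,1]$. Consider the linear program

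$$\min\ \mu(x_1+x_2)\quad\text{s.t.}\quad s\,a^\top(x-e)=0,\quad x\ge0.\tag{3.1}$$

It satisfies Assumption A with $z^*=(e,\mu e,0)$. Let $\mathcal B_r\subset\Re^5$ be the ball of radius $r$ about $z^*$. We use the scaled quantities

$$l=\lambda/\mu,\qquad v=sy/\mu,\qquad h=s\gamma/\mu,\qquad \xi=a^\top u,$$

$$\psi=\sum_i\frac{a_i(l_i-1)u_i}{l_i},\qquad \omega=\sum_i\frac{a_i^2x_i}{l_i}.$$

Thus $\theta=s|\xi|$. We may assume that $x_i,l_i\in[\frac34,\frac54]$ at local iterates.

Let $v^\circ=0$ for the penalty step and $v^\circ=v$ for the stabilized step. If $\xi\ne0$, system (1.2) reads

$$l^+=e+v^+a,\qquad l_i\Delta_i=1-x_il_i^+,\qquad v^+-v^\circ=h\,\xi^+/|\xi|.\tag{3.2}$$

Consequently,

$$l_iu_i^+=(l_i-1)u_i-a_ix_iv^+,\qquad \xi^+=\psi-\omega v^+,\qquad x_i^+l_i^+=1+\Delta_i(l_i^+-l_i).\tag{3.3}$$

Solving for the two scaled multipliers gives

$$\bar v=\frac{h\psi}{|\xi|+h\omega},\qquad \tilde v-v=\frac{h(\psi-\omega v)}{|\xi|+h\omega}.\tag{3.4}$$

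### 3.1. A linear program.

The next lemma shows that a large ratio $|\psi|/|\xi|$ causes a proportionally long delay.

**Lemma 3.1.** *For every $M\ge1$ there is a $T_0$ such that the following holds for all integers $T$ with $T_0\le T\le s^{\vartheta-1}/T_0$ and all $\epsilon<\gamma_0s^2T/\mu$. Let a problem satisfying Assumption A have the same constraint and the same $z^*$ as (3.1). Suppose a run started in $\mathcal B_{r_0}$ reaches $z^j$ by strong steps, $f(x)=\mu e^\top x$ on an open ball about $e$ containing $x^j$, and*

$$\bar\chi\gamma_j\le\delta^{\max},\qquad |y^j|\le M,\qquad |\psi^j|\ge1/M,\qquad 4\bar\chi T\le|\psi^j|/|\xi^j|\le8\bar\chi T.\tag{3.5}$$

*Then $N(\epsilon)>j+T$, and $|\xi^k|\ge\gamma_0sT/\mu$ for $j<k\le j+T$.*

*Proof.* Order symbols refer to $T_0\to\infty$ with $M$ fixed. They are uniform in $s$, $T$, the run and the iteration index. The range of $T$ implies that

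$$s=o(1),\qquad 1/T=o(1),\qquad sT=o(s^\vartheta).$$

We show that every selected step is strong. By Lemma 2.2, all steps are then taken in full and all iterates are local. Let $h'=s\gamma_j/\mu$ and $h=s\gamma_{j+1}/\mu$. Both are of exact order $s$. Moreover, $h\le\bar\chi h'$ and $\gamma_{j+1}\le\delta^{\max}$.

*Iteration $j$.* We have $v^j=\mathcal O(s)$ and $h'/|\xi^j|=\mathcal O(sT)=o(1)$. By (3.4), both $\bar v$ and $\tilde v-v^j$ equal $(1+o(1))h'\psi^j/|\xi^j|$. Hence $|\tilde y-y^j|\ge\gamma_0T>\delta^{\max}$, and the penalty step is selected. It is strong, and $V=|v^{j+1}|$ satisfies

$$3Th\le V=\mathcal O(sT)=o(s^\vartheta).\tag{3.6}$$

By (3.3), both trial points have $|\xi^+|\ge1/(2M)$ and $\|u^+\|\le\|u^j\|/3+o(1)$. The bound on $\psi^j$ gives $\|u^j\|\ge1/M$. So these points lie in the ball on which $f$ is linear. The same will hold for all later trial points, since they have $u^+=o(1)$.

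From now on $l=e+va$. Therefore

$$\psi=v\sum_i\frac{a_i^2u_i}{l_i},\qquad \tilde v-v=-\frac{hv\sum_ia_i^2/l_i}{|\xi|+h\omega},\qquad \tilde u_i^+=-\frac{a_i\big(v+x_i(\tilde v-v)\big)}{l_i}.\tag{3.7}$$

In particular, $\tilde v-v$ and $v$ have opposite signs.

*Iteration $j+1$.* Here $|\xi|\ge1/(2M)$. By (3.4) and (3.7), $\bar v$ and $\tilde v-v$ are $\mathcal O(hV)=o(h)$. Thus $\bar y$ and $\tilde y-y$ are $o(1)$, so (ii) holds and $\gamma$ is unchanged.

Both trial points have $u^+=\mathcal O(V)$. Hence $\|\tilde\Delta\|\ge1/(3M)$ and $\|\tilde\Delta-\bar\Delta\|=o(1)$, which gives (i). Finally, $y^\top A\tilde\Delta=\mu v\,a^\top\tilde\Delta=o(1)$, while $Q(\tilde\Delta)\ge\nu/(9M^2)$. By Lemma 2.1(a) the stabilized step is strong. It therefore satisfies (iii) and is selected.

*Iterations $j+2\le k\le j+T$.* We prove by induction that the stabilized step is selected and strong, that $\gamma$ is unchanged, and that

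$$|v^{k+1}-v^k|\le h,\qquad \|\Delta_k\|\le2h.\tag{3.8}$$

Suppose this holds before iteration $k$. By (3.6), $2Th\le|v|\le V$ at iteration $k$, so $h=o(|v|)$. Applying the last formulas in (3.7) and (3.3) to the preceding iteration gives

$$u_i=-(1+o(1))a_iv,\qquad x_il_i=1+o(h).\tag{3.9}$$

For the second estimate we used $v^{j+2}-v^{j+1}=o(h)$ if $k=j+2$, and (3.8) otherwise. Only these bounds enter (3.9), so the error terms do not accumulate.

It follows that $\xi=-(1+o(1))v$. By (3.7) and (3.2),

$$\tilde v-v=-(1+o(1))\,\mathrm{sign}(v)\,h,\qquad \tilde\Delta=\mathrm{sign}(v)\,h\,a+o(h).$$

Thus $|\xi+a^\top\tilde\Delta|<|\xi|$, and the last equation in (3.2) yields $|\tilde v-v|<h$. Equivalently, $|\tilde y-y|<\gamma\le\delta^{\max}$, which gives (ii). Since $v\,a^\top\tilde\Delta>0$, Lemma 2.1(a) shows that the step is strong, which gives (iii).

For the penalty step, $\psi=\mathcal O(v^2)$, so $\bar v=\mathcal O(h|v|)=o(h)$. Hence $\gamma$ is unchanged. Both trial points have $u^+=\mathcal O(V)$, so $\|\tilde\Delta-\bar\Delta\|=o(s^\vartheta)$ by (3.6). Since $\|\tilde\Delta\|^\vartheta$ is of exact order $s^\vartheta$, (i) holds. This completes the induction.

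It remains to check the stopping tests. The iterates $z^{j+1},\dots,z^{j+T}$ and all the stabilized trial points above have $|\xi|\ge Th\ge\gamma_0sT/\mu$. Their residuals are therefore at least $s|\xi|>\epsilon$. At $z^j$, the bound on $\psi^j$ gives $\|l^j-e\|\ge1/M$. So the first block $\mu(e-l^j+v^ja)$ of $\mathcal R(z^j)$ has norm greater than $\epsilon$. □

**Theorem 3.2.** *Suppose $2\nu\le\mu$ and $\bar\chi\gamma_0\le\delta^{\max}$. For every $r\in(0,r_0]$ there is a $C_r$ with the following property. Let $T$ be an integer with $C_r\le T\le s^{\vartheta-1}/C_r$, and let $\epsilon<\gamma_0s^2T/\mu$. Then Algorithm CG applied to (3.1) has $N(\epsilon)>T$ for all $z^0$ in an open subset of $\mathcal B_r$ of relative volume at least $1/(C_rT)$.*

*Proof.* If $\lambda=\mu X^{-1}e$, then

$$\psi=-\sum_ia_iu_i^2.\tag{3.10}$$

Taking $u=ta^\perp$ with $t>0$ small and $y=0$, we obtain an interior point of $\mathcal B_r$ with $\xi=0$ and $\psi\ne0$. Use orthonormal coordinates of which $\xi$ is the first. In a small box about this point, $\psi_0\le|\psi|\le\frac54\psi_0$ for some $\psi_0>0$. Neither the box nor $\psi_0$ depends on $s$ or $T$. The points of the box with

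$$\frac58\cdot\frac{\psi_0}{4\bar\chi T}<\xi<\frac{\psi_0}{4\bar\chi T}$$

satisfy (3.5) with $j=0$ and a fixed $M$. For large $T$, their volume is proportional to $1/T$. The theorem now follows from Lemma 3.1. □

*Remark 3.1.* Normalizing the rows of $A$ does not in general remove the delay. Add a variable $x_3$ with cost $\mu$ and replace the constraint by the pair $(x_3-1\pm s\xi)/\sqrt2=0$. Both rows have norm between $1/\sqrt2$ and $1$. An orthogonal transformation turns the pair into $x_3-1=0$ and $s\xi=0$, and leaves (1.2)–(1.4) invariant. Start with $x_3=1$, $\lambda_3=\mu$ and a zero multiplier for $x_3-1=0$. These components never change, and the others follow the run above.

### 3.2. Slow convergence from most starting points.

We now change the objective so that two iterations carry most starting points into the thin set just found.

**Theorem 3.3.** *Suppose $2\nu\le\mu$ and $\bar\chi^3\gamma_0\le\delta^{\max}$. Let $r\in(0,r_0]$ and $q\in(0,1)$. There is a $C_{r,q}$ such that, for every sufficiently small $s$, some $C^\infty$ objective with the constraint of (3.1) satisfies Assumption A and gives*

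$$N(\epsilon)\ge s^{\vartheta-1}/C_{r,q}\qquad\text{for all }\epsilon\le s^{1+\vartheta}/C_{r,q}$$

*on a set of starting points of relative volume at least $q$ in $\mathcal B_r$.*

*Proof.* The zero sets of $\xi$ and $\psi$ have measure zero. Choose $\rho\in(0,1)$ so that

$$\mathcal G=\{z\in\mathcal B_r:\ |\xi|\ge2\rho,\ |\psi|\ge2\rho\}$$

has relative volume at least $q$. Let $\kappa$ be a smooth function with $\kappa(u)=0$ for $\|u\|\le\rho/2$ and $\kappa(u)=1$ for $\|u\|\ge\rho$. For $t>0$ and an integer $T$, put

$$\hat\psi=t^2\sum_ia_i(a_i^\perp)^2,\qquad \hat x=e+ta^\perp+\frac{\hat\psi}{6\bar\chi T}\,a,\qquad \hat l_i=1/\hat x_i,$$

$$f(x)=\mu e^\top x+\mu\,\kappa(u)\,(\hat l-e)^\top u.$$

Fix $t$ so small that, for all $T\ge1$, we have $\|\hat x-e\|\le\rho/10$ and $\nabla^2f$ is $1$-Lipschitz. Then Assumption A holds with the same $z^*$. Order symbols below refer to $s\to0$ and are uniform in $T$ and in $z^0\in\mathcal G$.

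Where $\|u\|\ge\rho$, system (3.2) holds with its first equation replaced by $l^+=\hat l+v^+a$. If also $|\xi|\ge\rho$ and $v=\mathcal O(s)$, then either step has $v^+=\mathcal O(s)$ and

$$l^+=\hat l+\mathcal O(s),\qquad u_i^+=\frac{(l_i-1)u_i}{l_i}-\frac{x_i(\hat l_i-1)}{l_i}+\mathcal O(s).\tag{3.11}$$

The vector with components $x_i(\hat l_i-1)/l_i$ has norm at most $\rho/4$. Hence at iteration 0 either step has $|\xi^+|\ge\rho$ and $\|u^+\|\le\|u^0\|/3+\rho/2$. At iteration 1 we then have $l=\hat l+\mathcal O(s)$, and (3.11) gives $x^+=\hat x+\mathcal O(s)$ for either step.

In both iterations $\|\Delta\|\ge\rho/2$ and $y^\top A\Delta=\mathcal O(s)$. So whichever step is selected is strong and is taken in full. Thus

$$(x^2,l^2)=(\hat x,\hat l)+\mathcal O(s),\qquad y^2=\mathcal O(1),\qquad \gamma_2\le\bar\chi^2\gamma_0.$$

No stopping test is met in these two iterations if $\epsilon=o(s)$. Indeed, $\theta\ge s\rho$ at $z^0$ and at the trial points of iteration 0. At the trial points of iteration 1, the first block of $\mathcal R$ is $\mu(e-\hat l)+\mathcal O(s)$.

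Choose $M\ge2/\hat\psi$ so that $|y^2|\le M$. Take $T_0$ from Lemma 3.1 and set $T=\lfloor s^{\vartheta-1}/T_0\rfloor$. Then $T\to\infty$ and $sT\to0$. By (3.10),

$$|\psi^2|=(1+o(1))\hat\psi,\qquad \xi^2=(1+o(1))\frac{\hat\psi}{6\bar\chi T},$$

where the superscripts are iteration indices. So (3.5) holds with $j=2$, and Lemma 3.1 completes the proof. □

## 4. A matching upper bound.

In this section we assume

$$2\zeta(1-\sigma)>1.\tag{4.1}$$

For example, $\eta=4$, $\zeta=2/3$ and $\sigma<1/4$ are admissible in [2] and satisfy (4.1). Now $\hat\zeta=\zeta$, so every selected step is strong and Lemma 2.2 applies to the whole run. We disregard the stopping test at the stabilized trial point, since it can only shorten the run.

Iteration $k$ has *level* $H\in\{1,\frac12,\frac14,\dots\}$ if $H/2<E_k\le H$. A *block* is a sequence of consecutive nonexceptional iterations of one level at which $\Delta_k\ne\bar\Delta_k$. The two steps coincide when $\theta=0$. Hence in a block $\theta_k>0$ and (1.3) holds.

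**Lemma 4.1.** *Suppose Assumption A and (4.1) hold and $\|(x^0,\lambda^0)-(x^*,\lambda^*)\|\le r_0$. A block of level $H$ has at most*

$$C+C\min\big\{H^{-(1-\vartheta)/(2\vartheta)},\ H/\epsilon,\ \sqrt H/s\big\}$$

*iterations.*

*Proof.* Number the iterations of the block $0,\dots,K$, and assume $K\ge2$. Write $c^k=c(x^k)$ and $t_k=\gamma_k\theta_k$, so that $\theta_k\le Ct_k$. By (2.4) and (2.2),

$$\sum_{k=0}^K\big(Q_k+\|\Delta_k\|^2+\|g^{k+1}\|^2\big)\le CH.\tag{4.2}$$

We first bound the sum of the $t_k$. Let

$$\ell_k=\varphi(x^k)-\varphi(x^*)+(y^k)^\top c^k=\big[\varphi(x^k)-\varphi(x^*)-\nabla\varphi(x^k)^\top u^k\big]+(g^k)^\top u^k.$$

The second form shows that $|\ell_k|\le CH$ for $1\le k\le K+1$, however large $y^k$ is. We have $y^{k+1}-y^k=c^{k+1}/\delta_k$ and $\theta_k^2\le2\theta_{k+1}^2+2\|A\Delta_k\|^2$. By convexity of $\varphi$,

$$\ell_{k+1}-\ell_k\ge(g^k)^\top\Delta_k+\theta_{k+1}^2/\delta_k\ge(g^k)^\top\Delta_k+\tfrac12t_k-Q_k.\tag{4.3}$$

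Summing and using (4.2), we obtain

$$\sum_{k=1}^Kt_k\le CH.\tag{4.4}$$

Next, multiply $W_k\Delta_k+A^\top(y^{k+1}-y^k)=-g^k$ by $\Delta_k$. Since

$$(c^{k+1}-c^k)^\top c^{k+1}\ge\theta_{k+1}(\theta_{k+1}-\theta_k)\ge\theta_k(\theta_{k+1}-\theta_k),$$

this gives

$$\nu\|\Delta_k\|^2+(g^k)^\top\Delta_k\le\gamma_k(\theta_k-\theta_{k+1}).\tag{4.5}$$

If the penalty parameter is below $\Gamma$ at the start of the block, it is constant on the block, and the right side equals $t_k-t_{k+1}$. Otherwise (ii) gives $t_{k+1}\le\bar\chi\delta^{\max}\theta_k\le t_k/2$ throughout, and the right side is at most $2(t_k-t_{k+1})$. Let $\beta=1$ or $\beta=2$ accordingly, and put $P_k=\beta t_k+\frac\nu4\|\Delta_{k-1}\|^2$.

Since $\|g^k\|\le\frac\nu2\|\Delta_{k-1}\|$, (4.5) implies $P_k-P_{k+1}\ge\frac\nu2\|\Delta_k\|^2$ for $1\le k\le K$. Therefore

$$\frac\nu2\sum_{k=1}^Kk\|\Delta_k\|^2\le\sum_{k=1}^KP_k\le CH.\tag{4.6}$$

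By (4.4) and (4.6), some $k\in[K/2,K]$ has $t_k+K\|\Delta_k\|^2\le CH/K$. Condition (i) gives $\|\bar\Delta_k\|\le2\|\Delta_k\|^\vartheta$. By Lemma 2.1(b),

$$H/2<E_k\le C\big((H/K^2)^\vartheta+H/K\big).$$

Thus $K\le C$ or $K^{2\vartheta}\le CH^{\vartheta-1}$. This proves the first bound.

Applying (2.2) twice and using (2.1), we have

$$\|\mathcal R(z^k)\|\le\theta_k+C\big(\|\Delta_{k-1}\|^2+\|\Delta_{k-2}\|^2\big).\tag{4.7}$$

The left side exceeds $\epsilon$ for $2\le k\le K$. Summing gives $(K-1)\epsilon\le CH$, which is the second bound.

Finally, for $1\le k\le K$,

$$s\|y^k-y^*\|\le\|A^\top(y^k-y^*)\|=\|g^k-\nabla\varphi(x^k)+\nabla\varphi(x^*)\|\le C\sqrt H.$$

Strong convexity gives $\nu\|u^k\|^2\le(g^k)^\top u^k-(y^k-y^*)^\top c^k$. Hence $E_k\le C(\|g^k\|^2+t_k+t_k\sqrt H/s)$. Summing gives $KH\le C(H+H^{3/2}/s)$, which is the third bound. □

**Theorem 4.2.** *Suppose Assumption A and (4.1) hold and $\|(x^0,\lambda^0)-(x^*,\lambda^*)\|\le r_0$. Then, for every $y^0$ and every $\epsilon\in(0,1)$,*

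$$N(\epsilon)\le C\log(2/\epsilon)+C\min\big\{\epsilon^{-(1-\vartheta)/(1+\vartheta)},\ s^{-(1-\vartheta)}\big\}.$$

*Proof.* Inequality (4.7) holds after any two consecutive steps. By Lemmas 2.1(c) and 2.2, it implies $\|\mathcal R(z^{k+2})\|\le CE_k$. So all but the last two iterations have level $H\ge\epsilon/C$. There are at most $C\log(2/\epsilon)$ such levels.

Fix one of them. Between exceptional iterations $E_k$ is nonincreasing, so the iterations of this level are consecutive. By (2.4) and Lemma 2.1(b), a nonexceptional iteration with $\Delta_k=\bar\Delta_k$ multiplies $E_k$ by at most $1-1/C$. Hence the level consists of at most $C$ blocks and at most $C$ other iterations.

We now sum the bounds of Lemma 4.1 over the levels. For $\alpha,\alpha',B>0$, summing two geometric series gives

$$\sum_H\min\{H^{-\alpha},BH^{\alpha'}\}\le C_{\alpha,\alpha'}B^{\alpha/(\alpha+\alpha')}.$$

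Take $\alpha=(1-\vartheta)/(2\vartheta)$. The choices $(\alpha',B)=(1,1/\epsilon)$ and $(\frac12,1/s)$ give the two terms of the minimum. □

**Corollary 4.3.** *Suppose $2\nu\le\mu$ and $\bar\chi\gamma_0\le\delta^{\max}$, and fix $r\in(0,r_0]$. Let $N_r(\epsilon)$ be the supremum of $N(\epsilon)$ over all problems satisfying Assumption A and all $z^0$ with $\|z^0-z^*\|\le r$. As $\epsilon\to0$, we have $N_r(\epsilon)=\Omega(\epsilon^{-(1-\vartheta)/(1+\vartheta)})$. If (4.1) also holds, then*

$$N_r(\epsilon)=\Theta\big(\epsilon^{-(1-\vartheta)/(1+\vartheta)}\big).$$

*Proof.* Apply Theorem 3.2 with $s^{1+\vartheta}=4\mu C_r\epsilon/\gamma_0$ and $T=\lfloor s^{\vartheta-1}/C_r\rfloor$. The upper bound follows from Theorem 4.2. □

The same choice of $T$ shows that the exponent $1-\vartheta$ of $1/s$ in Theorem 4.2 cannot be reduced.

*Remark 4.1.* The delay is longer when accuracy is measured by $\|x^k-x^*\|\le\epsilon$ and the stopping tests are removed. Under the hypotheses of Theorem 4.2, summing the first bound of Lemma 4.1 over $H\ge\epsilon^2/C$ gives $\mathcal O(\epsilon^{-(1-\vartheta)/\vartheta})$ iterations. The runs of Theorem 3.2 attain this order, since they keep $|\xi^k|$ at least of order $s^\vartheta$ for order $s^{\vartheta-1}$ iterations. For $\vartheta=\frac12$, the worst case is thus $\epsilon^{-1/3}$ for the residual and $\epsilon^{-1}$ for the distance.

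## 5. An additional switching test.

The delay disappears if the two steps are also compared in the norm defined by $Q$, with exponent one. We add to (1.3) the condition

$$Q(\tilde\Delta-\bar\Delta)\le Q(\tilde\Delta).\tag{5.1}$$

It requires no new parameter and no further linear system.

**Theorem 5.1.** *Suppose Assumption A holds and $\|(x^0,\lambda^0)-(x^*,\lambda^*)\|\le r_0$. Then $N(\epsilon)\le C\log(2/\epsilon)$ for all $\epsilon\in(0,1)$ in each of the following cases:*

*(a) the penalty step is always selected;*

*(b) condition (4.1) holds, and the stabilized step is selected only when both (1.3) and (5.1) hold.*

*Proof.* In both cases every selected step is strong, so Lemma 2.2 applies. By the triangle inequality for $\sqrt Q$, we have $Q(\bar\Delta_k)\le4Q_k$. Lemma 2.1(b) and (2.4) then give $E_{k+1}\le(1-1/C)E_k$ at every nonexceptional iteration. Hence $E_k\le C(1-1/C)^k$. As before, $\|\mathcal R(z^{k+2})\|\le CE_k$. □

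The new test does not interfere with fast local convergence, even for nonlinear constraints. For a twice continuously differentiable $c$, the steps are given by (1.2) with $A=\nabla c(x)^\top$ and

$$W=\nabla^2f(x)+\sum_iy_i\nabla^2c_i(x)+X^{-1}\Lambda.$$

**Proposition 5.2.** *Suppose $\mathcal R(z^*)=0$ and $x^*>0$. Suppose that, at $z^*$, the matrix $A$ has full row rank and $W$ is positive definite on its null space. Fix $\gamma>\|y^*\|$. Then (5.1) holds at every $z$ sufficiently close to $z^*$.*

*Proof.* By the standard augmentation lemma, there is a $\kappa_0\ge0$ with $W+\kappa_0A^\top A\succ0$ near $z^*$. If $\theta=0$, the two steps coincide and lie in the null space of $A$, so (5.1) holds.

Let $\theta>0$ and $\kappa_0\delta<1$. Then $Q(D)\ge(1-\kappa_0\delta)\|AD\|^2/\delta$ for every $D$. For $D=\tilde\Delta-\bar\Delta$, subtracting the two systems (1.2) gives $(W+A^\top A/\delta)D=-A^\top y$. Hence $Q(D)\le\|y\|\|AD\|$, and so

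$$Q(D)\le\frac{\delta\|y\|^2}{1-\kappa_0\delta}.$$

The matrix of (1.2) is nonsingular at $z^*$, so $\tilde y-y\to0$ as $z\to z^*$. Since $\|A\tilde\Delta\|\ge\delta(\gamma-\|\tilde y-y\|)$, we have, near $z^*$,

$$Q(\tilde\Delta)\ge(1-\kappa_0\delta)\,\delta\,(\gamma-\|\tilde y-y\|)^2.$$

The ratio of these two bounds tends to $\|y^*\|^2/\gamma^2<1$. □

The local analysis in [2] has $\gamma>0$ and $\gamma\ge\eta\|y^*\|$. Thus (5.1) leaves the iteration unchanged near the solutions considered there, and the asymptotic quadratic rate is retained.

## 6. Conclusion.

The local convergence of Algorithm CG cannot be made uniform in the conditioning of the constraints, even at a linear rate, when the cap $\delta^{\max}$ is large relative to $\gamma_0$. The obstruction is the switching test (1.3), and it already appears on linear programs in two variables. Under the hypotheses of Corollary 4.3, including (4.1), the worst-case number of iterations near the solution has exact order $\epsilon^{-(1-\vartheta)/(1+\vartheta)}$. Adding (5.1) reduces it to $\mathcal O(\log(1/\epsilon))$.

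These results concern a single barrier problem in exact arithmetic. The lower bounds hold for all admissible $\zeta$ and $\sigma$. We have not proved the upper bound when $2\zeta(1-\sigma)\le1$, where a selected step may fail the Armijo test. The exact uniform rate for nonlinear constraints also remains open.
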